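# A Cyclic Proof of the Progressive Mixture Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Catoni's bound on the mean Kullback risk of the progressive mixture estimator. The test observations and the point to be predicted are placed on a circle, and each point is predicted from those which follow it. By the inequality of arithmetic and geometric means, the product of these predictions is at least the Bayesian likelihood of the whole circle. The bound follows on taking one expectation. It is obtained with the original constant, for the original estimator, and without any integrability assumption. Exchangeability can be weakened to invariance under a single permutation.

*Key words and phrases.* Progressive Mixture, Mean Kullback Risk, Exchangeability, Leave-One-Out Inequality.

## 1. Introduction

The main result of Catoni [3, Theorem 2.1] states that countably many estimators can be mixed so as to do almost as well as each of them. Against an estimator of prior weight $\pi(m)$, the mean Kullback risk increases by at most $\frac1n\log\frac1{\pi(m)}$, where $n-1$ observations are set aside to compute the weights. This note derives that theorem from an elementary inequality between positive numbers.

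The estimator is a Cesàro mean of Bayesian predictors, a device which goes back to Barron [2] and was also developed by Yang [11]. The proofs known to us, including the later ones of Juditsky, Rigollet and Tsybakov [7] and of Audibert [1, Appendix D] (for the square loss), follow one route. They bound the risk of the mean by the risks of its $n$ components, and then identify each of these with the expected loss at one step of a sequential prediction problem.

We will not consider the risks of the components at all. We evaluate the complete estimator on the $n$ rotations of the sample and multiply the results. In the lower bound for this product, every proper arc of the circle occurs once in a numerator and once in a denominator, and only the whole circle is left.

Several ideas used here are borrowed. Deducing a risk bound from a deterministic leave-one-out inequality is a standard method. Catoni applies it to the Laplace estimator [3, Sections 6 and 7], and Forster and Warmuth [5] develop it for regression and density estimation. Høgsgaard, Rebeschini and Wegel [6] recently proved such an inequality for exponential weights, when the loss is bounded, Lipschitz and strongly convex. Qian and Xu [10] obtained one for the logarithmic loss, with another estimator, bounded likelihood ratios and a leading constant larger than one.

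The cancellation is closest to an identity of Fong and Holmes [4, Proposition 2] (see also Porta Mana [9]), who express the marginal likelihood through cross-validation scores by averaging the chain rule over all $n!$ orderings. The use of shifts to study Cesàro means of predictors is familiar for stationary time series [8]. What we add is that $n$ rotations suffice and give a pointwise inequality for the progressive mixture itself. To our knowledge this has not been stated before.

Section 2 contains the whole proof and relies on none of the papers cited. Section 3 applies the same method to the dichotomic estimator of [3], and Section 4 compares the proof with the usual one.

## 2. The progressive mixture estimator on a circle

Let $(\mathcal X,\mathcal B)$ be a measurable space, let $1\le K<N$, and let $X_1^N=(X_1,\dots,X_N)$ have distribution $P$ on $\mathcal X^N$. For each $m\in\mathbb N$, let $Q_m$ be an estimator computed from $X_2^K$. It is a probability measure on $\mathcal X$, with a jointly measurable density $q_m(y)=q_m(y\mid X_2^K)$ with respect to a common measure $\mu$. Let $\pi$ be a probability distribution on $\mathbb N$.

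As in [3], the target is the conditional distribution $\rho=P(X_1\in\cdot\mid X_2^N)$, and the risk of an estimator $Q$ computed from $X_2^N$ is

$$R(Q)=E\,H(\rho,Q)\in[0,+\infty].$$

Here $H(\rho,Q)=\int\log\frac{d\rho}{dQ}\,d\rho$ if $\rho\ll Q$, and $H(\rho,Q)=+\infty$ otherwise.

Put $n=N-K+1$ and

$$(Y_0,Y_1,\dots,Y_{n-1})=(X_1,X_{K+1},\dots,X_N),$$

with indices read modulo $n$. We call *the rotation* the permutation of the sample which replaces every $Y_i$ by $Y_{i+1}$ and leaves $X_2^K$ in place. The Bayesian likelihood of the arc of length $t$ starting at $i$ is

$$Z_{i,t}=\sum_{m\in\mathbb N}\pi(m)\,q_m(Y_i)\cdots q_m(Y_{i+t-1}),\qquad 0\le t\le n.$$

Thus $Z_{i,0}=1$, and $Z_{i,n}=Z$ does not depend on $i$. The progressive mixture estimator $Q_\pi$ of [3] has density

$$q_\pi(y)=\frac1n\sum_{t=0}^{n-1}\frac{\sum_m\pi(m)\,q_m(y)\,q_m(Y_1)\cdots q_m(Y_t)}{Z_{1,t}}.\tag{1}$$

**Theorem 2.1.** *If $P$ is exchangeable, or only invariant under the rotation, then*

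$$R(Q_\pi)\le\inf_{m\in\mathbb N}\left\{R(Q_m)+\frac1{N-K+1}\log\frac1{\pi(m)}\right\}.\tag{2}$$

*Remark 2.1.* The exchangeable case is Theorem 2.1 of [3]. Invariance under the rotation is strictly weaker: take $K=1$ and the uniform distribution on the rotations of a word of $n\ge3$ distinct letters.

*Remark 2.2.* Formula (1) is almost surely meaningful whenever the right-hand side of (2) is finite, a point left implicit in [3]. Indeed, let $\pi(m)>0$ and $R(Q_m)<\infty$. Then almost surely $\rho\ll Q_m\ll\mu$, so $0<q_m(Y_0)<\infty$. By rotation the same holds for every $q_m(Y_i)$, and all the $Z_{i,t}$ are positive.

They are also finite, by induction on $t$. The numerator of index $t$ in (1) has $\mu$-integral $Z_{1,t}$. If this is finite, the numerator is finite for $\rho$-almost every $y$. Hence $Z_{0,t+1}$, and by rotation every $Z_{i,t+1}$, is almost surely finite.

*Proof of Theorem 2.1.* Fix $m$ such that $\pi(m)>0$ and $R(Q_m)<\infty$. If there is none, there is nothing to prove. The rotations of $p_0=q_\pi(Y_0)$ are

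$$p_i=\frac1n\sum_{t=0}^{n-1}\frac{Z_{i,t+1}}{Z_{i+1,t}},\qquad i=0,\dots,n-1.$$

Bound each of these arithmetic means from below by the geometric mean. Since $\prod_iZ_{i+1,t}=\prod_iZ_{i,t}$, we obtain

$$\prod_i p_i\ \ge\ \left(\prod_{t=0}^{n-1}\frac{\prod_iZ_{i,t+1}}{\prod_iZ_{i,t}}\right)^{1/n}=\ Z\ \ge\ \pi(m)\prod_i q_m(Y_i).\tag{3}$$

The variables $L_i=\log\big(q_m(Y_i)/p_i\big)$ therefore have sum at most $\log\frac1{\pi(m)}$. They have the same distribution, by invariance under the rotation. They are bounded above, because the term $t=0$ of (1) gives $q_\pi\ge\pi(m)q_m/n$. This also shows that $\rho\ll Q_m\ll Q_\pi$, so that $\log\frac{d\rho}{dQ_\pi}=\log\frac{d\rho}{dQ_m}+\log\frac{q_m}{q_\pi}$ holds $\rho$-almost everywhere. Consequently

$$R(Q_\pi)-R(Q_m)=E\,L_0=\frac1n\,E\sum_iL_i\le\frac1n\log\frac1{\pi(m)}.\qquad\square$$

## 3. The dichotomic estimator on a tree

This section is not needed for Theorem 2.1. It shows that the case of two points already accounts for the second estimator of [3].

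When $n=2$, write $a=Z_{0,1}$, $b=Z_{1,1}$ and $c=Z$. The first inequality in (3) becomes

$$\frac12\Big(a+\frac cb\Big)\cdot\frac12\Big(b+\frac ca\Big)\ge c.\tag{4}$$

Now let $n=2^r$, let $P$ be exchangeable, and suppose that the right-hand side of (2) is finite. For $S\subset\{0,\dots,n-1\}$, write $q_m(S)=\prod_{i\in S}q_m(Y_i)$. We attach a probability distribution $\alpha_C$ on $\mathbb N$ to each dyadic interval $C$ of $\{0,\dots,n-1\}$, and put $W_C(S)=\sum_m\alpha_C(m)q_m(S)$. The whole interval receives $\pi$. If $A$ and $B$ are the two halves of $C$, in either order, we set

$$\alpha_A(m)=\frac12\,\alpha_C(m)\left(1+\frac{q_m(B)}{W_C(B)}\right).$$

By induction, $\alpha_C$ is a finite convex combination of posterior distributions given observations outside $C$. Remark 2.2 and exchangeability then show that $0<W_C(S)<\infty$ almost surely for $S\subset C$. The dichotomic estimator of [3] is $Q_d=\sum_m\alpha_{\{0\}}(m)Q_m$.

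With $a=W_C(A)$, $b=W_C(B)$ and $c=W_C(C)$, inequality (4) reads

$$W_A(A)\,W_B(B)\ge W_C(C).$$

Going from the root to the leaves, we find that the numbers $p_i=W_{\{i\}}(\{i\})$ satisfy $\prod_ip_i\ge Z$.

Here $p_0$ is the density of $Q_d$ at $Y_0$, and $Q_d\ge2^{-r}\pi(m)Q_m$. Adding $i$ to all the indices, digit by digit modulo 2, permutes the dyadic intervals and sends $0$ to $i$. Hence $(q_m(Y_i),p_i)$ has the same distribution as $(q_m(Y_0),p_0)$. The last paragraph of the previous proof now applies, and we recover Theorem 3.1 of [3].

**Theorem 3.1.** *If $P$ is exchangeable and $N-K+1$ is a power of two, then (2) holds with $Q_d$ in place of $Q_\pi$.*

## 4. Rotations and transpositions: a comparison of the two proofs

The usual proof is already short, and ours shares its algebraic ingredients: the concavity of the logarithm, a cancellation of likelihoods, and the lower bound of a sum by one of its terms. All three now fit in the deterministic line (3). What has been simplified is the probabilistic part, in three ways.

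1. **The symmetry argument is a single step.** The proof in [3] applies a different transposition to each term of the Cesàro mean, in order to make the sum telescope. It then applies a second series of transpositions to recover the risk of $Q_m$. In (3) the cancellation holds for each sample, and we need only observe that the $L_i$ have the same distribution. Under the weaker hypothesis of Theorem 2.1, the transpositions need not even preserve $P$.

2. **There are no intermediate risks.** The expected losses of the $n$ Bayesian predictors and the expected log-likelihood of the mixture do not appear. The only quantity estimated is $E\,L_0$, which is the excess risk itself.

3. **There is no reduction to expected logarithmic losses.** That reduction, as written in [3], requires them to be finite. For an i.i.d. sample on $\mathbb N$ of infinite entropy, with $\mu$ the counting measure, they are all infinite. Yet (2) is a finite bound if one of the $Q_m$ of positive weight is the true distribution. The usual proof can be repaired by normalising the densities differently. The proof above covers this case as it stands.

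## 5. Conclusion

The progressive mixture bound is the average of an inequality which holds sample by sample. Whenever the $Z_{i,t}$ are positive and finite, (3) gives

$$\frac1n\sum_i\log\frac1{p_i}\le\inf_{m\in\mathbb N}\left\{\frac1n\sum_i\log\frac1{q_m(Y_i)}+\frac1n\log\frac1{\pi(m)}\right\}.$$

The left-hand side is a leave-one-out loss, since $p_i$ is the value at $Y_i$ of a density computed without $Y_i$. The symmetry of the sample serves only to identify the mean excess leave-one-out loss with the excess risk, and one rotation is enough for that.
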